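# Which Auxiliary Predicates Keep Recursive Prolog Programs Learnable?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A divide-and-conquer clause solves its subproblems recursively and passes the results, through local variables, to auxiliary predicates. We study which auxiliary predicates allow such programs to be learned efficiently when only the main predicate is observed. If the auxiliary predicates commute with the deletion of items, as `append`, `reverse`, `sort` and filters do, then linearly-moded programs that rearrange their input items are exactly learnable from queries in polynomial time. The numbers of clauses, hidden predicates, arguments and local variables are all unrestricted. Assuming pseudorandom functions of logarithmic depth, we also prove a dichotomy for all auxiliary operations that rearrange a single list by position. Learning remains possible exactly when the operation discards the list, or passes it whole to a fixed output and reverses it according to its length modulo a power of two. For operations on several lists, our classification leaves one explicit family open. Finally, learning becomes hard if programs may copy items freely or output constants.

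## 1. Introduction

Since the work of Gold [12] and Shapiro [23], a central aim of inductive inference has been to recover recursive programs from their behaviour. Textbook programs [24] make this difficult. They use auxiliary predicates that never appear in the examples, and they exchange values with these predicates through local variables.

Efficient algorithms are known mainly for programs with little hidden structure. Arimura, Ishizaka and Shinohara [5] treat two-clause programs without local variables. Cohen [10, 11] learns determinate programs with one recursive clause and shows that several small extensions are cryptographically hard. Top-down tree transducers [18] and single-state tree-to-string transducers [21] can be learned from suitable samples, but they have no accumulators and cannot reverse or sort an intermediate result.

Krishna Rao [17] proposed to combine linear size inequalities [16] with the divide-and-conquer style. His algorithm invents auxiliary predicates, and he states that it is consistent and conservative and has polynomial update time. He gives no bound on the amount of data needed to reach a correct program. This leaves a basic question: *for which auxiliary predicates can divide-and-conquer programs be learned with polynomial total effort?*

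We study this question for programs that rearrange the items of their input, and obtain three results.

1. Linearly-moded programs whose auxiliary predicates commute with deletion are learnable from queries in polynomial time (Theorem 1). Certain operations that count modulo a prime power can be added. The same programs are identifiable from positive examples, and a sample of polynomial size suffices when the input is a list (Corollary 1).
2. Any positional auxiliary operation, computable or not, makes learning cryptographically hard unless it moves whole lists according to a periodic rule (Theorem 2). This gives an exact dichotomy for operations with one input, and for operations that do not count (Corollary 2). For instance, "reverse the list if its length is divisible by 4" is harmless, whereas "reverse it if its length is divisible by 3" makes learning hard.
3. The size inequalities are needed. If an item may occur $c$ times in the output, learning is polynomial for each fixed $c$, but the exponent must grow with $c$. The same proof shows that copyless streaming string transducers [1] are hard to learn from queries (Theorem 3).

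The closest positive result we know is Bojańczyk's algorithm for string transducers with origin information [9]. As in his work, we exploit knowledge of where each output item came from. His running time is polynomial in the number of derivatives of the function, which can be exponential in the size of a program. Ours is polynomial in the program itself, and covers tree inputs and sorting.

Operations that commute with deletion were studied by Lewis et al. [19], who recover their values from pairs of items. We also use pairs, although our target programs need not commute with deletion. The algorithm rests on the learning of multiplicity automata [8, 15, 20]. The lower bounds use the repeated-input technique of Angluin and Kharitonov [4], and ideas from computation over finite groups [6, 7].

## 2. Preliminaries

An *item* is a pair consisting of a rational *key* and a *payload*, which is an arbitrary ground term. We fix a finite set of keys, called *pivots*, that contains 0. The pivots and the open intervals they delimit are called *cells*.

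We also fix a finite system of recursive types in which each constructor has at most one item argument. Examples are

```
List  ::= [ ] | [item | List]
Btree ::= void | tree(Btree, item, Btree)
Two   ::= pair(List, List)
```

The types and pivots are known to the learner. In an atom $g(\mathbf{s};\mathbf{t})$, the terms $\mathbf{s}$ are inputs and the terms $\mathbf{t}$ are outputs. We write $P(t)$ for the output of the main predicate of $P$ on input $t$.

**Definition 1** A learner may ask two kinds of queries [3].

- A *value query* supplies $t$ and receives $P(t)$.
- An *equivalence query* supplies a hypothesis, which must be evaluable in time polynomial in its own size and that of its input. The reply is either "correct" or an example $(t,P(t))$ on which the hypothesis fails.

A class is *polynomially learnable* if some learner always reaches a correct hypothesis and has, at every moment, used time polynomial in $s+n$. Here $s$ is the number of symbols of $P$, and $n$ is the size of the largest counterexample so far.

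Our algorithms are deterministic. Our lower bounds also apply to randomized learners that succeed with probability $2/3$. They use the following standard assumption, which holds if factoring Blum integers is hard, or under the decisional Diffie–Hellman assumption [22].

**Assumption A** There is a pseudorandom family of functions $F_\kappa:\{0,1\}^\lambda\to\{0,1\}$, secure against polynomial-time oracle algorithms, whose members have fan-in two circuits of depth $O(\log\lambda)$.

**Notation:** $\#_v(Y)$ is the number of occurrences of the word $v$ as a subsequence, not necessarily contiguous, of $Y$. A function on $\mathbb{N}^d$ has *period* $m$ if adding $m$ to any one coordinate never changes its value.

## 3. Divide-and-conquer programs

**Definition 2** A *list operation* maps a tuple of item lists to a tuple of item lists. Each output position is filled from one input position, and each input position is used at most once. This placement depends only on the lengths of the inputs, the cells of the keys and the comparisons between keys.

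The operation is *positional* if the placement depends only on the lengths. It is *equivariant* (cf. [19]) if the only effect of deleting an input position is to delete its image, if any, from the outputs.

**Example 1** Concatenation `app`, reversal `rev`, stable `sort` and partition around a pivot are equivariant. So is the filter `pos`, which keeps the items with positive keys. Taking the tail, rotating a list, and splitting it into its odd and even positions are positional but not equivariant.

**Definition 3** A positional operation is a *block operation* if the following hold.

1. Each input is either always discarded or always assigned to the same output.
2. Each output is a concatenation of its assigned inputs, each taken whole, forwards or backwards.
3. The order of concatenation and the directions can be given by periodic functions of the vector of input lengths, and the period of the directions is a power of 2.

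For a prime $p$, it is a *$p$-block operation* if the period of the order is a power of $p$ and, when $p$ is odd, the directions are constant.

**Definition 4** A *divide-and-conquer program* consists of well-typed clauses

$$g(\sigma(X,T_1,\dots,T_r),\mathbf{U};\mathbf{t})\leftarrow \mathit{guard},\,A_1,\dots,A_m \qquad (1)$$

that satisfy the following conditions.

1. $\sigma$ is a constructor with item $X$, if it has one. The guard compares the key of $X$ with pivots. $\mathbf{U}$ is a sequence of distinct list variables.
2. Each $A_i$ is either a *call* $g'(T_j,\mathbf{s};\mathbf{Y})$ or an *auxiliary atom* $q(\mathbf{s};\mathbf{Y})$, where $q$ is a list operation. The variables $\mathbf{Y}$ are new and distinct.
3. Each $T_j$ is the first argument of exactly one call.
4. The terms $\mathbf{s}$ and $\mathbf{t}$ are built from `[ ]`, $[X|\cdot]$ and list variables already bound.

A *derivation* for an input assigns a clause to each of its nodes so that predicates and constructors match and all guards hold. The main predicate has no arguments $\mathbf{U}$ and has one output. We require exactly one derivation for each input of its type.

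Mutual recursion, accumulators and backtracking are allowed. A target with several outputs can be learned one output at a time.

**Definition 5** The *copy number* of a program is the least bound on the number of times that an input position occurs in the output. For a set $Q$ of list operations, $\mathcal{D}(Q)$ is the class of divide-and-conquer programs of copy number at most one whose auxiliary operations are equivariant or belong to $Q$.

**Remark:** In a linearly-moded program [16, 17], the output is never larger than the input. Its copy number is therefore at most one, since a repeated item with a large payload would violate this inequality.

Call a program *linear* if no clause uses $X$ or a list variable more than once in its terms $\mathbf{s},\mathbf{t}$. A linear program is linearly-moded, with the operations regarded as built-in predicates. Indeed, the total size of the values not yet used never increases along a clause. The programs in Theorem 2 are linear.

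**Example 2** The class $\mathcal{D}(\emptyset)$ contains programs for `append`, `reverse`, `split`, tree traversals and deletion of a pivot key. It contains insertion sort, since inserting `X` into a sorted list `Y` is the same as sorting `[X|Y]`. The next program uses a wrapper constructor `top` and a hidden predicate that separates the even and odd levels of a tree.

```
main(top(T); Z) ← lv(T; E, O), sort(O; S), app(E, S; Z)
lv(void; [ ], [ ]) ←
lv(tree(L, X, R); [X|E], O) ← lv(L; E1, O1), lv(R; E2, O2),
                              app(O1, O2; E), app(E1, E2; O)
```

As another example, a program of size $O(k)$ can return its input list when the $k$-th item from the end has a positive key, and `[ ]` otherwise. This function has at least $2^k$ derivatives in the sense of [9].

## 4. Algorithm for inferring divide-and-conquer programs

In this section, $p$ is a prime, $Q$ is a fixed finite set of $p$-block operations, and $P\in\mathcal{D}(Q)$.

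Choose two keys in each open cell. Let $\Lambda$ be the finite set of items whose key is a chosen key or a pivot and whose payload is 0, 1 or 2. By a *tree* we mean any term, well-typed or not, built from the constructors with items from $\Lambda$. A *context* is a tree with one hole $\square$.

For $v\in\{1,2\}^+$ and a tree $z$ of the main type, let $f_v(z)\in\mathbb{F}_p$ be the number of occurrences of $v$ as a subsequence of the payloads of $P(z)$. Put $f_v(z)=0$ for all other trees. One value query determines $f_v(z)$.

Let $i,j$ be item positions of an input $t$. The tree $t^{ij}$ is obtained as follows. Each key is replaced, by a fixed rule, with a key of $\Lambda$ in the same cell, so that the keys at $i$ and $j$ compare as before. Position $i$ receives payload 1, position $j$ receives payload 2 if $j\ne i$, and all other positions receive payload 0.

**Lemma 1** *The positions $i$ and $j$ form the same subsequence in $P(t)$ and in $P(t^{ij})$.*

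*Proof.* The two inputs have the same derivation. We show by induction along the execution that corresponding lists

- (a) contain each input position equally often, and
- (b) have the same subsequence of occurrences of $i$ and $j$.

Prefixing an item preserves both properties.

An equivariant operation sends an item to the same output as it would if the item were alone. That output depends only on the item's cell and on the input list containing it, which gives (a). The operation arranges the occurrences of $i$ and $j$ as it would if all other items were deleted. After that deletion the two executions have the same lengths, cells and comparisons, which gives (b).

By (a), a block operation sees the same lengths in both executions. It therefore performs the same concatenations and reversals. ∎

Thus $f_1(t^{ii})$ tells whether $i$ occurs in $P(t)$, and $f_{12}(t^{ij})$ tells whether $i$ precedes $j$. We show next that these two functions have low rank.

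Let $D\geq 2$ be an integer with $D\ge 2+ap^e$ whenever an operation in $Q$ has $a$ inputs and its order and directions have least common period $p^e$. Consider functions of $k$ words $Y_1,\dots,Y_k\in\Lambda^*$. Let $W_k$ be the $\mathbb{F}_p$-space spanned by the reductions modulo $p$ of

- the functions $\#_{\alpha\beta}(Y_l)$ with $\alpha,\beta\in\Lambda$, and
- the integer-valued polynomials of degree at most $D$ in the counts $\#_\alpha(Y_l)$.

Such polynomials are integer combinations of products of binomial coefficients of total degree at most $D$. Hence

$$\dim W_k\le k|\Lambda|^2+(k|\Lambda|+1)^D.$$

Call a map from $k$-tuples of words to tuples of words *tame* if each output $Z$ has two properties: every $\#_\alpha(Z)$ is an integer affine function of the input counts, and every $\#_{\alpha\beta}(Z)$ belongs to $W_k$.

If $G$ is tame with $k'$ outputs and $\Phi\in W_{k'}$, then $\Phi\circ G\in W_k$. Tame maps are therefore closed under composition, as well as under forming tuples.

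**Lemma 2** *Projections, constants, prefixing a fixed item, equivariant operations and the operations in $Q$ are tame.*

*Proof.* The first three cases are immediate.

Let $q_o$ be an output of an equivariant operation. An occurrence of $v$ in this output comes from a set of $|v|$ input positions. By equivariance, such a set yields $v$ exactly when it does so after all other positions have been deleted. Hence

$$\#_v(q_o(Y_1,\dots,Y_a))=\sum \prod_{l=1}^a \#_{v_l}(Y_l), \qquad (2)$$

where the sum ranges over the tuples $(v_1,\dots,v_a)$ of total length $|v|$ with $q_o(v_1,\dots,v_a)=v$. Taking $|v|\le2$ proves tameness.

Let $Z$ be an output of an operation in $Q$. Each $\#_\alpha(Z)$ is a fixed sum of input counts, and $\#_{\alpha\alpha}(Z)=\binom{\#_\alpha(Z)}2$. For $\alpha\neq\beta$,

$$\#_{\alpha\beta}(Z)=\sum_l \big((1-\rho_l)\#_{\alpha\beta}(Y_l)+\rho_l\#_{\beta\alpha}(Y_l)\big)+\sum_{l\ne l'}\omega_{ll'}\,\#_\alpha(Y_l)\#_\beta(Y_{l'}).$$

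The sums range over the inputs assigned to $Z$. The bit $\rho_l$ says that $Y_l$ is reversed, and $\omega_{ll'}$ says that $Y_l$ precedes $Y_{l'}$.

By Lucas's theorem, the functions $\binom{x}{j}$ with $j<p^e$ have period $p^e$ modulo $p$. They are linearly independent, so they span all functions of that period. Consequently, modulo $p$, each $\omega_{ll'}$ is an integer-valued polynomial of degree at most $D-2$ in the lengths. The second sum thus lies in $W_a$.

If $p$ is odd, each $\rho_l$ is constant and we are done. If $p=2$, the $l$-th term of the first sum is congruent to $\#_{\alpha\beta}(Y_l)+\rho_l\#_\alpha(Y_l)\#_\beta(Y_l)$, and the argument just given applies to $\rho_l$. ∎

The *rank* of a function $f$ on trees is the rank of the matrix $(f(C[z]))_{z,C}$, indexed by trees and contexts.

**Lemma 3** *The functions $f_1$ and $f_{12}$ have rank at most $R=s(\dim W_s)^2$.*

*Proof.* Let $f$ be one of these functions. A derivation for $C[z]$ consists of a derivation $\delta$ for $C$, which calls some predicate $g$ at the hole, and a derivation $\delta'$ for $z$ from $g$. Suppose that $g$ has $k$ list inputs and $k'$ outputs.

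Execute the program from left to right. The lists $\mathbf{y}_\delta$ passed to the hole depend only on $C$ and $\delta$. By Lemma 2, $\delta'$ computes a tame map $G_{\delta'}$.

The rest of the execution is a tame function of the outputs of this call, with all earlier values treated as constants. The value of $f$ is a sum of counts $\#_\alpha$ or $\#_{\alpha\beta}$ of the final list. It therefore equals $\Phi_\delta(G_{\delta'}(\mathbf{y}_\delta))$ for some $\Phi_\delta\in W_{k'}$ that does not depend on $z$.

Define a linear map $M_{z,g}:W_{k'}\to W_k$ by $M_{z,g}\Phi=\sum_{\delta'}\Phi\circ G_{\delta'}$. A tree of the main type has one derivation, and every other tree has none. Hence

$$f(C[z])=\sum_g\ \sum_{\delta\text{ calling }g}(M_{z,g}\Phi_\delta)(\mathbf{y}_\delta).$$

For fixed $C$, this is a linear function of the at most $R$ entries of the matrices $M_{z,g}$. ∎

The next lemma follows the algorithm of Marušić and Worrell [20]. We include the proof because our queries must be small as trees, and not merely as shared graphs.

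**Lemma 4** *Given access to the values of a function $f$ of rank at most $R$, one can maintain a hypothesis $h$ of rank at most $R$ and refine it on any tree $z$ with $h(z)\ne f(z)$. At most $R$ refinements are possible. Each takes time polynomial in the number of earlier refinements and the sizes of the trees supplied.*

*Proof.* We keep trees $t_1,\dots,t_r$ and contexts $C_1=\square,C_2,\dots,C_r$ such that the matrix $(f(C_j[t_i]))$ is invertible. Thus $r\le R$. Initially $r=0$ and $h=0$. The first counterexample becomes $t_1$.

For a tree $z$, let $x(z)\in\mathbb{F}_p^r$ be the unique vector with $f(C_j[z])=\sum_i x(z)_i f(C_j[t_i])$ for all $j$. Treat a constructor together with its item as one symbol $\sigma$, and define

$$\mu(\sigma(z_1,\dots,z_a))=\sum_{i_1,\dots,i_a}\mu(z_1)_{i_1}\cdots\mu(z_a)_{i_a}\,x(\sigma(t_{i_1},\dots,t_{i_a})).$$

Put $h(z)=\sum_i\mu(z)_if(t_i)$. The arities are bounded, so $h$ is given by a table of polynomial size. Since $h(C[z])$ is linear in $\mu(z)$, the rank of $h$ is at most $r$.

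If $h(z)\ne f(z)$, then $\mu(z)\ne x(z)$. Take a minimal subtree $y=\sigma(y_1,\dots,y_a)$ with $\mu(y)\ne x(y)$. Then $a\ge1$, and for some $j$,

$$f(C_j[y])\ne\sum_{i_1,\dots,i_a}x(y_1)_{i_1}\cdots x(y_a)_{i_a}\,f(C_j[\sigma(t_{i_1},\dots,t_{i_a})]).$$

Pass from the left side to the right by replacing $y_1,y_2,\dots$ in turn with the formal sums $\sum_i x(y_l)_it_i$. Some replacement changes the value. By search we therefore find a context

$$C=C_j[\sigma(t_{i_1},\dots,t_{i_{l-1}},\square,y_{l+1},\dots,y_a)]$$

with $f(C[y_l])\ne\sum_i x(y_l)_if(C[t_i])$. Adding the row $y_l$ and the column $C$ keeps the matrix invertible.

Every $t_i$ is a subtree of a counterexample. Each new context extends an old one by one node and a bounded number of such subtrees. All queries therefore have polynomial size. ∎

Given hypotheses $h_1$ and $h_{12}$, let $H(h_1,h_{12})$ be the following program. On input $t$, it collects the positions $i$ with $h_1(t^{ii})=1$. It arranges them by insertion sort, using $h_{12}(t^{ij})=1$ as the test that $i$ precedes $j$, and returns their items. This program runs in polynomial time, although it need not have the form (1).

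Procedure **Infer-by-pairs**;
**begin** $h_1:=0$; $h_{12}:=0$;
  **while** the equivalence query $H(h_1,h_{12})$ returns an example $(t,P(t))$ **do**
  **begin**
    Use value queries to find $v\in\{1,12\}$ and $i,j$ with $h_v(t^{ij})\ne f_v(t^{ij})$;
    Refine $h_v$ on $t^{ij}$
  **end**;
  Return $H(h_1,h_{12})$
**end**;

**Theorem 1** *For every finite set $Q$ of $p$-block operations, $\mathcal{D}(Q)$ is polynomially learnable. In particular, $\mathcal{D}(\emptyset)$ is polynomially learnable.*

*Proof.* If both hypotheses were correct on all the trees $t^{ij}$, Lemma 1 would give $H(t)=P(t)$. So the search succeeds within $n^2$ value queries. By Lemmas 3 and 4, the loop runs at most $2R=s^{O(1)}$ times, and each iteration takes polynomial time. ∎

The algorithm needs to know $p$, but is not told which auxiliary predicates the target uses. A standard simulation of queries by examples (cf. [13]) gives a result under Angluin's criterion [2], which is the one used in [17].

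**Corollary 1** *The class $\mathcal{D}(Q)$ of Theorem 1 is identifiable in the limit from positive examples, consistently, conservatively and with polynomial update time. Each target $P$ has a finite sample $S_P$ such that, once $S_P$ has been read, the guess changes at most once more. If the input type is* `List`*, the total size of $S_P$ is polynomial in $s$.*

*Proof.* Order trees by size and then lexicographically. For each of $f_1$ and $f_{12}$, run Lemma 4, always supplying the least tree of the main type on which the hypothesis is wrong. Let $S_P$ consist of the examples whose inputs are queried or supplied in these two runs.

The learner keeps its guess as long as the guess covers the new example. Otherwise it simulates the two runs, taking values and least counterexamples from the examples read so far. If no value is missing and the resulting $H$ covers all these examples, it guesses $H$. If not, it guesses the examples themselves as unit clauses.

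The trees $t_i$ are distinct subtrees of inputs already read, so an update takes polynomial time. Once $S_P$ has been read, every simulation reproduces the two runs and yields a correct program. Any incorrect guess is eventually refuted.

For lists, let $V_l$ be the span of the rows of the matrix of $f-h$ that belong to lists of length at most $l$. Prefixing an item acts linearly on rows, so the chain $V_0\subseteq V_1\subseteq\cdots$ is constant from its first equality onwards. Since $f-h$ has rank at most $2R$, a least counterexample has length at most $2R$. Lemma 4 now bounds the size of $S_P$. ∎

## 5. Auxiliary predicates that prevent learning

We first show that learning is hard if the auxiliary predicates can compute a conjunction without revealing anything else about its arguments. We then show that every positional operation other than a block operation can do this.

**Definition 6** Let $q$ be positional. A *gadget* is a sequence of auxiliary atoms over $\{$`app`, `rev`, `pos`, $q\}$ with inputs $Z_1,\dots,Z_m$ and one output, in which no variable is used twice.

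Each $Z_l$ has its own item $x_l$ and a condition on a vector $b\in\{0,1\}^k$. The condition is "true", "$b_r=0$" or "$b_r=1$". We put $Z_l=[x_l]$ if the condition holds, and $Z_l=[\,]$ otherwise.

The gadget is a *$k$-conjunction* if its output is one list $B$ when $b=(1,\dots,1)$, and one different list $A$ for all other $b$.

**Lemma 5** *Under Assumption A, for every $e$ there is a $k$ with the following property. If a $(k+1)$-conjunction exists, then the linear programs on lists over its operations cannot be learned in time $O((s+n)^e)$.*

*Proof.* By Barrington's theorem [6], there is a constant $d$ such that each $F_\kappa$ has a width-five branching program of length $L=\lambda^d$. Take $e$ to be an integer, and put $k=e(d+2)+1$ and $\ell=k\lceil\log_2\lambda\rceil$. For large $\lambda$ we have $\ell\le\lambda$. Restrict $F_\kappa$ to $\{0,1\}^\ell$ by setting the other variables to zero. This domain has size $N=\Theta(\lambda^k)$.

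*The automata.* View a binary word of length $L\ell$ as $L$ rounds, each made of $k$ blocks of equal length. For $r\le k$, an automaton $M_r$ checks the length of the word and checks that the $r$-th block is the same in every round. An automaton $M_{k+1}$ executes one instruction of the branching program in each round.

These deterministic automata have $O(\lambda^{d+2})$ states. They all accept $w$ exactly when $w=u^L$ for some $u\in\{0,1\}^\ell$ with $F_\kappa(u)=1$. Let $b_r$ indicate acceptance by $M_r$. Each condition of the gadget is then decided by some $M_r$, by its complement, or by a one-state automaton.

*The program.* The program first collects items to serve as $x_1,\dots,x_m$. For each $l$ in turn, it takes the next item whose key is positive or non-positive, as required for $x_l$. If the input ends during this phase, it returns `[ ]`. The remaining items are read as a binary word $w$, with positive keys standing for 1.

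For each $l$, there is one accumulator for every state of the automaton that decides the $l$-th condition. Initially, the accumulator of the start state holds $[x_l]$ and the others are empty. On reading a bit, each state receives the concatenation of the accumulators of its predecessors under that bit. Thus $x_l$ follows the run of the automaton.

At the end of the list, the program obtains $Z_l$ by concatenating the accumulators of the accepting states, and then runs the gadget. This program is linear and has size $O(\lambda^{d+2})$, where the constant depends on $k$. It arranges the collected items as $B$ if $w=u^L$ with $F_\kappa(u)=1$, and as $A$ otherwise.

*The distinguisher.* Given an oracle $F$, read its $N$ values. The description of the output just given, with $F$ in place of $F_\kappa$, lets us answer all value queries.

For each $u$, fix an input $t_u$ of size $O(\lambda^{d+1})$ that supplies distinct items $x_l$ followed by $u^L$. Test every hypothesis, including the final one, on all the $t_u$. If it fails on one, return that example. If it fails on none, accept. Reject if the learner exceeds its time bound $T=O(\lambda^{e(d+2)})$ or stops without our accepting.

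This takes polynomial time. If $F=F_\kappa$, all replies are valid, so we accept with probability at least $2/3$. A hypothesis that passes the test determines all $N$ values of $F$, and it has length at most $T$. For a random $F$, we therefore accept with probability at most $2^{O(T)-N}$, which tends to zero. This contradicts Assumption A. ∎

We need Folkman's theorem [14]: for every $k$ there is an $L$ such that, in every two-colouring of $\{1,\dots,L\}$, some $k$ numbers have all their nonempty subset sums in this set and of one colour.

**Lemma 6** *Let $q$ be positional. If there is no $k$-conjunction for some $k\ge1$, then $q$ is a block operation.*

*Proof.* Call items with key 1 *visible* and items with key 0 *padding*. We place a few visible items in the inputs of $q$, fill the gaps around them and the other inputs with padding, apply $q$, and remove the padding with `pos`.

Let $z$ be the vector of the amounts of padding, and let $\mathbf{e}$ denote a unit vector. Using fresh items each time, a gadget can supply any vector

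$$z=z_0+\sum_{r=1}^k\theta_r z_r,$$

where the $z_r$ are fixed non-negative integer vectors and each $\theta_r$ is $b_r$ or $1-b_r$.

*Step 1: each input has a fixed destination.* Place one visible item in a given input, and ask whether it reaches a given output. Suppose the answer depends on $z$. Then it differs at some $z_0$ and $z_0+\mathbf{e}$.

With padding $z_0+b_r\mathbf{e}$ or $z_0+(1-b_r)\mathbf{e}$, we obtain a stage that passes the item on exactly when $b_r=1$. If the item is absent, the stage returns `[ ]`. Composing these stages for $r=1,\dots,k$ gives a $k$-conjunction. Hence the answer is constant, which proves condition 1 of Definition 3.

*Step 2: exchanges of neighbours have a period that is a power of 2.* Fix an input that is not discarded. Place in it $j$ consecutive visible items, with $x$ padding items before them and $y$ after them. Let $\mathbf{u}$ be the lengths of the other inputs, and put $z=(x,y,\mathbf{u})$. The visible items undergo a permutation $\pi_j(z)\in S_j$.

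Call a map from $\{0,1\}^k$ to $S_j$ *realizable* if a gadget can apply it to a list of $j$ visible items. Realizable maps are closed under pointwise products, and hence under inverses.

We claim the following. Suppose that $\sigma\in S_j$ has prime order $p$, that $\psi$ takes values in $\mathbb{F}_p$, and that $\sigma^{\psi(z)}$ is realizable for every padding $z$ of the form above. Then $\psi$ has a period that is a power of $p$.

To prove the claim, write $\Delta\psi(z)=\psi(z+\mathbf{e})-\psi(z)$. We have

$$\sum_{S\subseteq\{1,\dots,k\}}(-1)^{k-|S|}\,\psi\Big(z_0+\sum_{r\in S}b_r\mathbf{e}\Big)=b_1\cdots b_k\,\Delta^k\psi(z_0),$$

because the terms cancel in pairs when some $b_r=0$. The power of $\sigma$ with this exponent is realizable. It would give a $k$-conjunction unless $\Delta^k\psi(z_0)=0$. So $\Delta^k\psi$ vanishes everywhere. For $p^i\ge k$, we obtain

$$0=\Delta^{p^i}\psi(z)=\psi(z+p^i\mathbf{e})-\psi(z),$$

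as claimed.

Let $\varphi(z)\in\mathbb{F}_2$ indicate that $\pi_2(z)$ exchanges the two items. By the claim, $\varphi$ has a period that is a power of 2.

*Step 3: each input is kept forwards or backwards.* Suppose that this fails for the input fixed in Step 2. Then some two overlapping pairs of neighbours are treated differently. So $\varphi$ is not constant, and some $\pi_3(z)$ is neither the identity nor the reversal. This permutation and `rev` generate $S_3$. All constant maps into $S_3$ are therefore realizable.

Suppose first that the sign of $\pi_3$ is not constant. It then differs at some $z_0$ and $z_0+\mathbf{e}$. Hence

$$\pi_3(z_0)^{-1}\pi_3(z_0+b_r\mathbf{e})=\tau^{b_r}$$

is realizable for a transposition $\tau$. Starting from a 3-cycle $\gamma_0$, put

$$\gamma_r=\tau^{b_r}\gamma_{r-1}\tau^{b_r}\gamma_{r-1}^{-1}.$$

If $b_r=0$, then $\gamma_r$ is the identity. If $b_r=1$, then $\gamma_r=\gamma_{r-1}^{-2}=\gamma_{r-1}$. Thus $\gamma_k=\gamma_0^{b_1\cdots b_k}$, which gives a $k$-conjunction.

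The sign must therefore be constant. Then $\pi_3(0)^{-1}\pi_3(z)=\sigma^{\psi(z)}$ for a 3-cycle $\sigma$. By the claim, $\pi_3$ has a period that is a power of 3.

Now $\varphi(x,y+1,\mathbf{u})$ is determined by $\pi_3(x,y,\mathbf{u})$. It has two coprime periods, so it is constant. Since $\varphi$ is periodic, it takes the same value when its second argument is zero. Thus $\varphi$ is constant, a contradiction.

An input of length $l\ge2$ is therefore reversed exactly when $\varphi(0,l-2,\mathbf{u})=1$. Extend this rule periodically to $l<2$, where the direction does not matter. Its period is a power of 2.

*Step 4: the order between different inputs is periodic.* Take two inputs assigned to the same output, and place one visible item in each. Let $\chi(z)$ indicate that the first item precedes the second in the output. Fix $\mathbf{e}$, and take $L$ from Folkman's theorem.

Suppose that $\chi(z)\ne\chi(z')$, while $\chi(z+h\mathbf{e})=\chi(z'+h\mathbf{e})$ for $1\le h\le L$. Colour $h$ by this common value. Choose $h_1,\dots,h_k$ whose nonempty subset sums all have one colour. One of $\chi(z)$ and $\chi(z')$, say the first, differs from that colour. The padding $z+\sum_r(1-b_r)h_r\mathbf{e}$ then gives a $k$-conjunction.

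Hence $\chi(z)$ is determined by the next $L$ values in direction $\mathbf{e}$. The windows

$$w(z)=\big(\chi(z),\dots,\chi(z+(L-1)\mathbf{e})\big)$$

thus satisfy $w(z)=G(w(z+\mathbf{e}))$ for some map $G$ on $\{0,1\}^L$. Each $w(z)$ is in the image of every iterate of $G$, so it lies on a cycle of $G$. With $m=(2^L)!$, we obtain

$$w(z)=G^m(w(z+m\mathbf{e}))=w(z+m\mathbf{e}).$$

So $\chi$ has period $m$.

*Step 5: different inputs are not interleaved.* Write $\chi(x,y)$, showing only the padding before and after the first item. Consider a list of length $x+y+m+2$ in that input, and the positions preceded by $x$, $x+1$ and $x+m$ items. By periodicity, the values of $\chi$ at these positions are

$$\chi(x,y+1),\qquad \chi(x+1,y),\qquad \chi(x,y+1).$$

By Step 3, $\chi$ is monotone along the list. Hence $\chi(x,y+1)=\chi(x+1,y)$. The same argument applies to the second input, so $\chi$ depends only on the input lengths.

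Each output is therefore a concatenation of whole inputs. To define its order also when some inputs are empty, use the order obtained after adding $m$ to every length. By Step 4, this rule is correct and has period $m$. Conditions 2 and 3 of Definition 3 follow. ∎

**Theorem 2** *Under Assumption A, let $q$ be a positional operation that is not a block operation. Then $\mathcal{D}(\{q\})$ is not polynomially learnable. This holds already for linear programs on lists that use only* `app`, `rev`, `pos` *and $q$.*

*Proof.* By Lemma 6, there is a $k$-conjunction for every $k$. Lemma 5 then excludes every polynomial time bound. ∎

Say that a positional operation *does not count* if there is an $N$ with the following property. The relative order of two items in an output is unchanged when a run of at least $N$ consecutive other items in an input is lengthened.

**Corollary 2 (Dichotomy)** *Let $q$ be positional, and suppose that Assumption A holds.*

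1. *If $q$ has one input, then $\mathcal{D}(\{q\})$ is polynomially learnable if and only if $q$ either discards the input, or sends all of it to a fixed output, reversed or not according to its length modulo a fixed power of 2.*
2. *If $q$ does not count, then $\mathcal{D}(\{q\})$ is polynomially learnable if and only if $q$ is equivariant.*

*Proof.* The operations described in part 1 are exactly the block operations with one input, and all of them are 2-block operations. Theorems 1 and 2 give the statement.

For part 2, consider a block operation that does not count. The relative order of two items is periodic and eventually constant in each amount of padding, so it is constant. As destinations are fixed, the operation is equivariant. Apply Theorems 1 and 2 again. ∎

**Example 3** The functions `tail` and `split` are computed by programs in $\mathcal{D}(\emptyset)$, so they are easy as targets. Allowing either of them to be applied to intermediate results makes learning hard. The same is true of rotation, and of cutting a list into two halves.

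## 6. The role of linear moding

Concatenation is harmless in $\mathcal{D}(\emptyset)$. If items can be repeated, however, concatenation alone computes conjunctions. By a *product* we mean a concatenation of words over two letters $x,y$, each present either always or under a condition $b_r=0$ or $b_r=1$.

**Lemma 7** *For every $k\ge0$ there are distinct words $A,B$ of equal length with the following property. For each $j\in\{0,1\}^k$, some product $G_j$ equals $B$ when $b=j$ and equals $A$ otherwise.*

*Proof.* For $k=0$, take $A=x$ and $B=y$.

Assume the statement for $k$, and put $N=2^k$. Identify $\{0,1\}^k$ with $\{0,\dots,N-1\}$, and let $\beta=\sum_{r\le k}2^{r-1}b_r$. The words $A^{2\beta}$ and $A^{2(N-1-\beta)}$ are products, since each bit contributes a fixed power of $A$.

Fix $j$ and a bit $t$. Let $\theta=1$ if $b_{k+1}=t$, and $\theta=0$ otherwise. Put

$$H_j=A^\theta G_jA^{1-\theta},\qquad H_i=G_iA\quad(i\ne j).$$

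Consider the product

$$A^{2(N-1-\beta)}\,H_0H_1\cdots H_{N-1}\,A^{2\beta}.$$

It consists of $4N-2$ blocks. The block contributed by $G_\beta$ is $B$, and all others are $A$. The number of blocks before $B$ is $2N-1$ if $\beta=j$ and $\theta=1$, and is $2N-2$ otherwise. The statement for $k+1$ thus holds with

$$A'=A^{2N-2}BA^{2N-1},\qquad B'=A^{2N-1}BA^{2N-2}.$$

These words are distinct, have equal length, and do not depend on $j$ or $t$. ∎

**Theorem 3**

1. *Divide-and-conquer programs with equivariant auxiliary operations and copy number at most $c$ are learnable in time $s^{O(c)}n^{O(1)}$.*
2. *Under Assumption A, for every $e$ there is a $c$ such that these programs are not learnable in time $O((s+n)^e)$, even if* `app` *is the only auxiliary operation.*
3. *Under Assumption A, deterministic copyless streaming string transducers are not polynomially learnable from value and equivalence queries.*

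*Proof.* For part 1, work over $\mathbb{F}_2$. Replace $W_k$ by the span of the products of subsequence counts $\#_v(Y_l)$ in which the words $v$ have total length at most $2c$. Its dimension is at most $(2k|\Lambda|+1)^{2c}$.

By (2), an equivariant operation turns $\#_v$ into a combination of products of total length $|v|$. Prefixing an item, projections and constants do not increase the total length either. The proof of Lemma 3 therefore shows that every $f_v$ with $|v|\le2c$ has rank $s^{O(c)}$. Learn all these functions as in **Infer-by-pairs**.

The proof of Lemma 1 did not use the copy number. The subsequence formed by $i$ and $j$ in $P(t)$ is thus given by the longest $v$ with $f_v(t^{ij})=1$, and is empty if there is no such $v$. These subsequences determine $P(t)$. Its first entry is the unique position $i$ that begins the subsequence for every pair $(i,j)$, including $j=i$. Remove this entry and repeat. The hypothesis returns `[ ]` if the reconstruction fails.

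For part 2, Lemma 7 gives a $(k+1)$-conjunction that uses only `app`, except that each $x_l$ is one of two items $x,y$. Modify the program of Lemma 5 so that it collects two items and copies them into the initial accumulators. Its copy number is at most $|A|$, which depends only on $k$. The distinguisher works as before.

For part 3, omit the collecting phase and let $x,y$ be output constants. The accumulators are then the registers of a transducer that reads $w$. They are initialized with constants and updated by concatenations that use each register at most once. This is a deterministic copyless streaming string transducer, and the same distinguisher applies. ∎

## 7. Conclusion

Linear size inequalities and the divide-and-conquer style, the two restrictions proposed in [17], lead to learning in polynomial total time for programs that rearrange their items, provided the auxiliary predicates commute with deletion. No bound on the hidden structure of the program is required. Under Assumption A, the condition on auxiliary predicates cannot be relaxed for positional operations that do not count. For positional operations with one input, the only further freedom is reversal according to the length modulo a power of two.

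Three questions remain open.

1. Among positional operations with several inputs, we have not classified the block operations that involve two different primes. An example concatenates two lists in an order determined by a length modulo 6.
2. We have not classified operations that compare keys but are not equivariant.
3. Our hypotheses run in polynomial time, but we do not know whether they can always be given in the form (1) with polynomial size.

Programs that build their output from constants, such as symbolic differentiation, lie outside Theorem 1. Theorem 3 shows that any extension to them needs a further restriction.
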